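# The Exact Price of Unknown Moments in Stochastic Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits whose rewards have a finite $p$-th moment of unknown size $\sigma^p$, where $1<p\le2$ and $q=p/(p-1)$. For this problem, Lee, Yang, Lim and Oh obtained gap-independent regret $e^{O(1+\sigma^p)}K^{1/q}T^{1/p}\ln K$ together with gap-dependent regret of order $(\ln T)^q$. We give an anytime policy that removes the factor $\ln K$ and, at the same time, brings the gap-dependent regret arbitrarily close to order $\ln T$. We then determine the trade-off between the two kinds of guarantee. When the constant in the minimax rate grows like $\exp(\kappa\sigma^b)$, the optimal gap-dependent regret has order $(\ln T)^{1+q/b}$, and we find its exact leading constant. More generally, two inequalities characterize, up to a constant factor, which regular families of worst-case guarantees are attainable when both $\sigma$ and $p\ge p_0>1$ are unknown. An explicit formula gives the gap-dependent cost of each family. The main tool is a mean estimator that uses neither $p$ nor $\sigma$ and has a nearly optimal lower-tail exponent.

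## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses one of $K$ actions and observes only the reward of that action. With heavy-tailed rewards, an action may look poor for a long time because much of its mean comes from an outcome that has not yet occurred. A known moment bound tells the learner how long to wait for such an outcome. Without one, the learner has to decide how much exploration to spend on protection against large moments.

Lee, Yang, Lim and Oh [15] showed that the optimal worst-case dependence on the horizon survives in this situation. Suppose that the means lie in $[0,1]$ and that the raw $p$-th moments are at most an unknown $\nu_p$. With exponential perturbations and unit scale parameter, their main result (Theorem 3 and Corollary 1 there) bounds the regret of their algorithm APE$^2$ by

$$
O\Bigg(\sum_{a\ne a^\star}\frac{e^{O(\nu_p)}+\ln_+(T\Delta_a^q)^q}{\Delta_a^{q-1}}\Bigg)
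\qquad\text{and}\qquad
O\Big(e^{O(\nu_p)}K^{1/q}T^{1/p}\ln K\Big). \tag{1}
$$

Here $\Delta_a$ is the gap of action $a$, and the exponential factor comes from the constants in their proof. Compared with the rates for known $\nu_p$, there are three losses: the factor $\ln K$, the power $q\ge2$ on the logarithm, and the exponential dependence on $\nu_p$. Later work has addressed these losses separately [3, 11, 14]. To our knowledge, it has remained open which of them can be removed together.

This paper answers that question with three contributions.

First, one anytime policy attains the minimax rate $K^{1/q}T^{1/p}$ together with gap-dependent regret of order $\sum_a g(T)/\Delta_a^{q-1}$, where $g(T)/\ln T$ may diverge arbitrarily slowly (Theorem 3). This improves both rates in (1).

Second, the last two losses are tied to each other, and we find the exact relation (Corollary 1). For example, let $p=2$ and consider policies with worst-case regret $e^{(\kappa+o(1))\sigma^2}\sqrt{KT}$. The infimum of their asymptotic regret is

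$$\frac{(\ln T)^2}{16\kappa}\sum_{a\ne a^\star}\frac1{\Delta_a}.$$

In particular, every algorithm with the first bound of (1) must have an exponential factor in the second.

Third, we treat general worst-case guarantees, including guarantees for a range of unknown $p$. We characterize the attainable ones and give matching upper and lower bounds on their gap-dependent cost (Theorems 4 and 5). The scale-free trade-off of Genalti and Metelli [11] is a special case. For $p\ge p_0$ we obtain it without logarithmic factors and without knowing the horizon.

## 2 Preliminaries

**Stochastic Bandits with Heavy-Tailed Rewards.** An instance $P$ consists of $K\ge2$ reward distributions with means $r_a$. The $j$-th pull of action $a$ returns $X_{a,j}$, and all these variables are independent. Fix an optimal action $a^\star$, and write $r_\star=r_{a^\star}$ and $\Delta_a=r_\star-r_a$. If $n_{T,a}$ counts the pulls of $a$ in $T$ rounds, the expected regret is

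$$\mathcal R_T=\sum_a\Delta_a\,\mathbb E[n_{T,a}].$$

We always take $T\ge K$. The class $\mathcal E(p,\sigma)$ contains the instances satisfying

$$\mathbb E|X_{a,1}-r_a|^p\le\sigma^p\quad\text{and}\quad\Delta_a\le\sigma\qquad\text{for all }a.$$

An instance with raw moments at most $\nu_p$ belongs to $\mathcal E(p,2\nu_p^{1/p})$. If its means lie in $[0,1]$, as in [15], it also belongs to $\mathcal E(p,1+\nu_p^{1/p})$.

Throughout, we fix a smallest moment order $p_0\in(1,2]$ and an accuracy $\eta\in(0,1/10]$. All moment orders lie in $[p_0,2]$. When $p$ is known, we take $p_0=p$. The conjugate exponents of $p,p',p_0$ are $q,q',q_0$. The letter $C$ denotes constants that depend only on $(p_0,\eta)$ and may change from line to line. We write $\ln_+x=\ln\max(1,x)$ and

$$\omega=(1-4\eta)^{-2q_0},$$

so that $\omega\to1$ as $\eta\to0$.

**Related Work.** For known parameters, Bubeck, Cesa-Bianchi and Lugosi [6] proved the lower bound $\Omega(\sigma K^{1/q}T^{1/p})$. Wei and Srivastava [16] matched it, and Agrawal, Juneja and Koolen [2] obtained asymptotically optimal gap-dependent regret.

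For an unknown moment bound, Lee and Lim [14] removed $\ln K$ from (1) using a horizon-dependent confidence width, with gap-dependent bounds that retain the power $q$. Ashutosh et al. [3] proved that consistency rules out logarithmic regret and that slightly larger rates are attainable. Their upper bounds hold after an instance-dependent time and do not include the minimax rate. Genalti et al. [10] showed that the known-parameter bounds cannot be recovered in general. They can be recovered, at least up to logarithms, under further assumptions on the optimal action [8, 9, 10]. We make no such assumption.

The closest work is that of Genalti and Metelli [11], which builds on Hadiji and Stoltz [12]. They study worst-case bounds proportional to the scale $\sigma$. Such bounds force polynomial gap-dependent regret and exclude the rate $T^{1/p}$. They match the resulting trade-off up to logarithms with an explore-then-commit policy that knows $T$. Guarantees such as (1), which are nonlinear in $\sigma$, lie outside that framework.

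Several of our ingredients have earlier sources:

- Lower bounds based on a rare large reward appear in [3, 9, 10, 11, 12].
- Our estimator is a variant of the median of means, used for bandits in [6]. Optimism through extreme batch means appears in [7].
- Inflating a confidence width by a growing function is the method of [3].
- Our confidence level refines that of MOSS [4]. Replacing $K$ there by a data-dependent count follows an idea of Lattimore [13].
- The division of the regret into three parts follows [1, 15].

## 3 The Cost of a Gap-Independent Guarantee

We begin with the obstruction that the algorithm is designed to match. A guarantee on a class with large moments forces exploration even on instances with small moments.

**Theorem 1.** *Let $P\in\mathcal E(p,\sigma_0)$, $y>\Delta_a>0$ and $\sigma>\sigma_0+2y$. Put $\delta=\big(y/(\sigma-\sigma_0-y)\big)^q$. If a policy satisfies $\mathcal R_T\le\varphi$ on $\mathcal E(p,\sigma)$, then for every $u\in(0,1)$,*

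$$
\mathbb E_P[n_{T,a}]\ge(1-u)\min\left\{\frac T2,\ \frac{1-\delta}{\delta}\ln_+\frac{uT(y-\Delta_a)}{2\varphi}\right\}.
$$

The proof, in Appendix A, raises the mean of $a$ by $y$ through an atom of probability $\delta$. For large $\sigma$, the bound is roughly $(\sigma/y)^q\ln(Ty/\varphi)$. A policy that makes promises for many pairs $(p,\sigma)$ must satisfy all these bounds at once. The rest of the paper shows that essentially no further exploration is needed.

## 4 Ranked Exploration with a Quantile-of-Means Estimator

The atom in Theorem 1 stays hidden for $n$ pulls with probability about $\exp(-n(y/\sigma)^q)$. To match the theorem, we need an estimator that underestimates by $y$ with about this probability, for all $y$, $p$ and $\sigma$ simultaneously.

Choose $v_0\in(0,1/2]$, depending only on $(p_0,\eta)$, such that

$$\big(1+(2v_0)^{p_0-1}\big)^{1-q_0}\ge1-\eta/3.$$

Then set

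$$
\theta=\ln\frac3\eta,\qquad \alpha=\frac{\eta v_0}{3\theta},\qquad \gamma=\frac{\alpha(p_0-1)}2,\qquad \lambda=\Big\lceil\max\Big\{\frac4\gamma,\frac{10q_0}{v_0}\Big\}\Big\rceil .
$$

Given $n$ observations and a block length $h$, form $J=\lfloor n/h\rfloor$ consecutive disjoint blocks. Let $Q_{n,h}$ be the $\lceil\alpha J\rceil$-th largest block mean. For a confidence level $\ell\ge1$, define

$$
\hat\mu_n(\ell)=\max\Big\{Q_{n,h}:\ h\in\{1,2,4,\dots\},\ \frac n{2\lambda\ell}\le h\le\frac n\lambda\Big\}
\quad\text{if }n\ge2\lambda\ell, \tag{2}
$$

and $\hat\mu_n(\ell)=+\infty$ otherwise. The set in (2) is nonempty, and $\hat\mu_n(\ell)$ is nondecreasing in $\ell$.

**Theorem 2.** *Let the observations be i.i.d. with mean $\mu$ and $p$-th central moment at most $\sigma^p$.*

*(i) For each $n$ there is a random variable $Y_n$ with $\mathbb P(Y_n\ge z)\le Cz^{-4q}$ for $z>0$ such that, for all $\ell\ge1$,*

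$$\min\{\sigma,|\hat\mu_n(\ell)-\mu|\}\le\sigma Y_n(\ell/n)^{1/q}.$$

*(ii) For all $n\ge1$, $\ell\ge1$ and $z\ge0$,*

$$\mathbb P\big(\hat\mu_n(\ell)\le\mu-z\sigma n^{-1/q}\big)\le Ce^{-(1-\eta)z^q}+Ce^{-2q\ell}(1+z)^{-2q}.$$

The proof is in Appendix B. The maximum in (2) lets the analysis choose the block length that suits the unknown parameters. The tail exponent in [15] is linear in the deviation, which is the source of the power $q$ in (1). The first exponent in (ii) has order $z^q$, with a constant arbitrarily close to the one in Theorem 1.

We now define the policy. Let $\mathcal G$ be the grid that starts at $1$ and in which the successor of $n$ is $n^+=\lceil(1+\eta)n\rceil$. At round $t$, the *stage* of action $a$ is the largest $n\in\mathcal G$ with $n\le n_{t-1,a}$. Its *rank* is $k$ if it was the $k$-th action to collect $n$ rewards. Thus $k\le K$ and $kn<t$, and different actions have different ranks at the same stage.

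> **Algorithm 1: Ranked Exploration with Quantiles of Means (REQ)**
>
> **Input:** $p_0$, $\eta$, and a bonus function $\beta(t,k,n)\in[0,\infty]$.
>
> 1. Pull each action once.
> 2. At each round $t>K$, compute for every action $a$, with its stage $n$ and rank $k$,
> $$U_{t,a}=\hat\mu_{a,n}\Big(\ln\frac{et}{kn}\Big)+\beta(t,k,n),$$
> where $\hat\mu_{a,n}$ is the estimator (2) applied to $X_{a,1},\dots,X_{a,n}$.
> 3. Pull an action maximizing $U_{t,a}$, breaking ties in a fixed order.

### 4.1 Regret Analysis for General Bonuses

We first take the setting of [15], where $p$ is known and $\sigma$ and $T$ are not. Let $g:[1,\infty)\to[0,\infty)$ be nondecreasing, with $g(x)/\ln x\to\infty$ and $c_g:=\sup_x g(x)^{1/q}x^{-1/4}<\infty$. Define the finite quantities

$$
M_g(\sigma)=\sup_{x\ge1}x^{1/q}e^{-g(x)/\sigma^q},\qquad
H_g(\sigma)=1+\int_1^\infty e^{-g(x)/(2q\sigma^q)}\,dx .
$$

**Theorem 3.** *Run REQ with $\beta(t,k,n)=\big((1+3\eta)\,g(t/(kn))/n\big)^{1/q}$. For all $\sigma>0$, all $T\ge K$ and every instance in $\mathcal E(p,\sigma)$,*

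$$\mathcal R_T\le C\big(c_g+\sigma+\sigma M_g(\sigma)\big)K^{1/q}T^{1/p}. \tag{3}$$

*If the optimal action is unique, then also*

$$
\mathcal R_T\le\sum_{a\ne a^\star}\frac{\omega\,g\big(1+T\Delta_a^q/\sigma^q\big)+C\sigma^q\ln\big(e+T\Delta_a^q/\sigma^q\big)+C\sigma^qH_g(\sigma)^q}{\Delta_a^{q-1}} . \tag{4}
$$

The proof, in Appendix C, separates the pulls caused by overestimating a suboptimal action, by underestimating the optimal action, and by a large bonus. The ranks serve two purposes. Because they are distinct, few actions use a high confidence level, which removes $\ln K$. Also, the optimal action has a large rank only if many other actions have already been pulled, and the resulting delay can be charged to those pulls. This keeps (4) free of a term $K/\min_{a\ne a^\star}\Delta_a^{q-1}$.

Next we allow general guarantees and unknown $p$. Fix $K$. A *profile* is a function $\Phi(T;p,\sigma)\in(0,\infty]$ with the following regularity property. For each $(p,\sigma)$, either it is identically infinite, meaning that nothing is promised, or it is finite with $\Phi/\sqrt T$ nondecreasing and $\Phi/T$ nonincreasing in $T$.

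A policy *attains* $\Phi$ if $\mathcal R_T\le\Phi(T;p,\sigma)$ on $\mathcal E(p,\sigma)$ for all $T,p,\sigma$. Define

$$
N_\Phi(T,\Delta)=\sup_{p,\ \sigma,\ y\ge\Delta}\ \Big(\frac\sigma y\Big)^q\ln_+\frac{Ty}{\Phi(T;p,\sigma)} . \tag{5}
$$

Call $\Phi$ *feasible* if, for all $T,p,\sigma$ and $0<\Delta\le\sigma$,

$$
\sigma K^{1/q}T^{1/p}\le\Phi(T;p,\sigma)\qquad\text{and}\qquad K\Delta\,N_\Phi(T,\Delta)\le\Phi(T;p,\sigma). \tag{6}
$$

The first inequality is the usual minimax constraint. The second says that the exploration required by all the promises fits within each one of them.

**Theorem 4.** *Let $\Phi$ be feasible, and run REQ with*

$$
\beta(t,k,n)=\sup_{p,\sigma}\ \sigma\Big(\frac{1+3\eta}{n}\ln_+\frac{t\sigma n^{-1/q}}{e\,\Phi(t;p,\sigma)}\Big)^{1/q}. \tag{7}
$$

*(i) This anytime policy attains $C\Phi$.*

*(ii) Suppose that for some $p$ and some $\zeta<1$, we have $\Phi(T;p,\sigma)=O(T^\zeta)$ for each $\sigma$. Then on every instance with finite $p$-th moments,*

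$$\mathcal R_T\le\omega\sum_{a:\Delta_a>0}\Delta_aN_\Phi(T,\Delta_a)+O(\ln T).$$

**Theorem 5.** *There is a constant $A$, depending only on $(p_0,\eta)$, with the following properties. Suppose that a policy attains a profile $\Phi$. The policy may depend on the horizon.*

*(i) The profile $A\Phi$ is feasible.*

*(ii) Let $\bar p\in[p_0,2]$ be such that $\Phi$ is infinite for all $p>\bar p$; the choice $\bar p=2$ is always allowed. Then on every instance with finite $\bar p$-th moments,*

$$\mathcal R_T\ge\omega^{-1}\sum_{a:\Delta_a>0}\Delta_aN_{A\Phi}(T,\Delta_a)-O(\ln T).$$

The $O(\ln T)$ terms may depend on the instance, the profile, $p_0$ and $\eta$. Together, the two theorems show that (6) characterizes attainability up to a constant factor. Up to a constant factor in the profile and a factor $\omega$ in the regret, (5) is the optimal number of pulls of an action with gap $\Delta$. Both proofs are in Appendix C.

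### 4.2 Regret Bounds for Specific Guarantees

The choice $g(x)=\ln x\cdot\ln\ln(ex)$ in Theorem 3 gives the minimax rate in $K$ and $T$ with gap-dependent regret of order $\ln T\ln\ln T$. A slower $g$ makes $M_g(\sigma)$ grow faster. The next result shows that this exchange is necessary and that Theorem 3 makes it at the best rate.

**Corollary 1.** *Let $p$ be known, let $\kappa,b>0$, and put*

$$\Gamma=\frac bq\,\kappa^{-q/b}(q+b)^{-1-q/b}.$$

*(i) With $g(x)=\Gamma(\ln x)^{1+q/b}$, REQ satisfies $\mathcal R_T\le C(c_g+\sigma e^{\kappa\sigma^b})K^{1/q}T^{1/p}$ on every $\mathcal E(p,\sigma)$. On every instance with finite $p$-th moments and a unique optimal action,*

$$\limsup_{T\to\infty}\frac{\mathcal R_T}{(\ln T)^{1+q/b}}\le\omega\,\Gamma\sum_{a\ne a^\star}\Delta_a^{1-q}.$$

*(ii) Fix $K$. Suppose a policy satisfies $\mathcal R_T\le e^{(\kappa+o(1))\sigma^b}T^{1/p}$ on $\mathcal E(p,\sigma)$, where $o(1)\to0$ as $\sigma\to\infty$, uniformly in $T$. Then on every instance with finite $p$-th moments,*

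$$\liminf_{T\to\infty}\frac{\mathcal R_T}{(\ln T)^{1+q/b}}\ge\Gamma\sum_{a:\Delta_a>0}\Delta_a^{1-q}.$$

Since $\omega$ can be made arbitrarily close to one, $\Gamma$ is the exact optimal constant. The regime of (1) is $b=p$, where $1+q/b=q$. Letting $\kappa\to0$ shows that a worst-case constant $e^{o(\sigma^p)}$ is incompatible with regret $O((\ln T)^q)$ on even one instance that has a suboptimal action.

**Corollary 2.** *The profiles in Table 1 are feasible and satisfy the stated bounds on $N_\Phi$. Hence Theorem 4 applies to each. For known $p$, no profile $M(\sigma)K^{1/q}T^{1/p}$ with finite $M(\sigma)=o(\sigma^p)$ as $\sigma\to\infty$ is attainable.*

| Moment order | Profile $\Phi(T;p,\sigma)$ | Upper bound on $N_\Phi(T,\Delta)$ |
|---|---|---|
| known | $(1+\sigma^p)K\tau^{1/p}$ | $(p-1)\tau^{1/p}/(e\Delta)$ |
| known | $\sigma K\tau^\zeta$, with $\frac q{q+1}\le\zeta<1$ | $\tau^{q(1-\zeta)}/(eq)$ |
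| unknown in $[p_0,2]$ | $K\big(\tau^{1/2}+\sigma^p\tau^{(3-p)/2}\big)$ | $\tau^{1/2}/(e\Delta)$ |
| unknown in $[p_0,2]$ | $\sigma K\tau^{1-2/(3q)}$ | $\tau^{2/3}/(2e)$ |

**Table 1.** Guarantees that are polynomial in $\sigma$, with $\tau=T/K$. In the first two rows, $\Phi$ is infinite at all other moment orders.

The first row reduces the exponential dependence on the moment in (1) to a linear one, which is optimal, at the cost of polynomial gap-dependent regret. The second and fourth rows are rates from [11], now without logarithms or knowledge of $T$. The third row keeps the rate $\sqrt{KT}$ under finite variance while remaining sublinear for every $p\ge p_0$.

## 5 Conclusion

An unknown moment bound does not prevent a single anytime policy from having minimax-optimal regret in $K$ and $T$ together with nearly logarithmic gap-dependent regret. The remaining cost is a trade-off between gap-dependent regret and the dependence of the worst-case bound on the moment, and formula (5) determines it.

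The results have three limitations. The constants $C$ and $\lambda$ are large, so we make no claim about practical performance. The exact leading constant is approached by a family of policies as $\eta\to0$. Adaptation to $p$ uses a lower bound $p_0>1$, which the algorithm of [11] does not need.

## Appendix A. Lower Bound on the Number of Pulls

**Proof of Theorem 1.** Construct $P'$ by replacing each reward of $a$, independently with probability $\delta<1$, by $r_a+y/\delta$. The new reward $X'$ has mean $r_a+y$, and

$$\|X'-\mathbb EX'\|_p\le\|X'-r_a\|_p+y\le\sigma_0+y\delta^{-1/q}+y=\sigma .$$

Under $P'$, action $a$ is optimal and every other gap lies in $[y-\Delta_a,\ \sigma_0+y]$. Hence $P'\in\mathcal E(p,\sigma)$.

Let $m$ be the minimum in the statement. We may assume $m>0$. Run the policy on both instances with the same original rewards and the same internal randomness. The runs coincide if $n_{T,a}\le m$ under $P$ and none of the first $\lfloor m\rfloor$ rewards of $a$ is replaced. These two events are independent. Since $m\le T/2$, the regret under $P'$ gives

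$$\varphi\ge\frac T2(y-\Delta_a)(1-\delta)^m\,\mathbb P_P(n_{T,a}\le m).$$

By the choice of $m$,

$$(1-\delta)^{-m}\le e^{m\delta/(1-\delta)}\le\frac{uT(y-\Delta_a)}{2\varphi}.$$

Therefore $\mathbb P_P(n_{T,a}\le m)\le u$, and $\mathbb E_P[n_{T,a}]\ge(1-u)m$. ∎

## Appendix B. Tail Bounds for the Estimator

We start with a one-sided form of the von Bahr–Esseen inequality [5]. Its constant is one, which the sharp exponent requires.

**Lemma 1.** *Let $B$ be the mean of $h$ observations. For $y>0$, put $v=h(y/\sigma)^q$. Then*

$$\mathbb P(|B-\mu|\ge y)\le2v^{1-p},\qquad \mathbb P(B>\mu-y)\ge(1+v^{1-p})^{1-q}=v(1+v^{p-1})^{1-q}.$$

*Proof.* The function $f(s)=s_+^p$ satisfies $|f'(s+u)-f'(s)|\le p|u|^{p-1}$. Hence $f(s+u)\le f(s)+f'(s)u+|u|^p$. Add the $h$ independent centered summands of $B-\mu$ one at a time. The linear terms have mean zero, so for $s\ge0$,

$$\mathbb E(B-\mu+s)_+^p\le s^p+\sigma^ph^{1-p}.$$

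Note that $\sigma^ph^{1-p}=y^pv^{1-p}$. The first claim follows from Markov's inequality and the case $s=0$, applied to both signs of $B-\mu$. For the second, Hölder's inequality gives

$$y\le\mathbb E(B-\mu+y)_+\le y\,(1+v^{1-p})^{1/p}\,\mathbb P(B>\mu-y)^{1/q}.$$

Now use $q/p=q-1$ and $(p-1)(q-1)=1$. ∎

**Proof of Theorem 2(i).** With $h$ ranging over powers of two, define

$$Y_n=(2\lambda)^{1/q}\max\Big(\{1\}\cup\big\{h^{1/q}|Q_{n,h}-\mu|/\sigma:\ h\le n/\lambda\big\}\Big).$$

If $n<2\lambda\ell$, then $\sigma\le\sigma Y_n(\ell/n)^{1/q}$. Otherwise every $h$ in (2) is at least $n/(2\lambda\ell)$, so

$$|\hat\mu_n(\ell)-\mu|\le\sigma Y_n(\ell/n)^{1/q}. \tag{8}$$

To bound the tail of $Y_n$, let $w^\gamma\ge4$. If $|Q_{n,h}-\mu|\ge\sigma(w/h)^{1/q}$, then at least $\alpha J$ block means deviate by that amount, because $\alpha<1/2$. By Lemma 1 and a union bound over sets of blocks, this has probability at most

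$$2^J(2w^{1-p_0})^{\alpha J}\le(4w^{-2\gamma})^J\le w^{-\gamma J}.$$

Different powers of two $h\le n/\lambda$ give distinct integers $J\ge\lambda$. Summing over them yields

$$\mathbb P\big(Y_n\ge(2\lambda w)^{1/q}\big)\le2w^{-\gamma\lambda}\le2w^{-4}.$$

Smaller values of $w$ are covered by enlarging $C$. ∎

**Proof of Theorem 2(ii).** The probability is zero if $n<2\lambda\ell$, and the bound is trivial if $z^q<\lambda$. Assume that neither holds. Put $y=z\sigma n^{-1/q}$ and $v(h)=hz^q/n$.

The largest block length in (2) exceeds $n/(2\lambda)$, so it satisfies $v(h)\ge1/2\ge v_0$. Let $h$ be the smallest block length in (2) with $v=v(h)\ge v_0$, and put $\bar v=\min(v,2v_0)$. The lower bound in Lemma 1 increases with $v$. By the choice of $v_0$, each block mean therefore exceeds $\mu-y$ with probability $\pi\ge(1-\eta/3)\bar v$.

Let $S$ count the block means exceeding $\mu-y$. If $\hat\mu_n(\ell)\le\mu-y$, then $S<\alpha J$. Since $e^{-\theta}=\eta/3$ and $\theta\alpha\le\eta\bar v/3$, Chernoff's bound gives

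$$
\mathbb P(S<\alpha J)\le\exp\big(J[\theta\alpha-(1-e^{-\theta})\pi]\big)\le e^{-(1-\eta)J\bar v}. \tag{9}
$$

If $v<2v_0$, then $J\bar v\ge(n/h-1)v\ge z^q-1$. This gives the first term of the claimed bound.

If $v\ge2v_0$, then $h$ is the smallest of all block lengths in (2). Thus $h<n/(\lambda\ell)$ and $J\ge\lambda\ell/2$, so (9) is at most $e^{-\lambda v_0\ell/2}$. By (8), the probability that $\hat\mu_n(\ell)\le\mu-y$ is also at most $C\ell^4z^{-4q}$. The geometric mean of these two bounds is

$$C\ell^2e^{-\lambda v_0\ell/4}z^{-2q}\le Ce^{-2q\ell}(1+z)^{-2q},$$

because $\lambda v_0/4\ge2q_0+1$ and $z\ge1$. ∎

## Appendix C. Regret Analysis for General Bonuses

### C.1 Regret Upper Bounds

Fix an instance in $\mathcal E(p,\sigma)$, and write

$$\varepsilon_n=\sigma n^{-1/q},\qquad s_a=(\sigma/\Delta_a)^q\ge1,\qquad W_T=K^{1/q}T^{1/p},\qquad \xi_n=nK/T .$$

Let $Y_{a,n}$ be the variable of Theorem 2(i) for action $a$. All sums over $n$ run over $\mathcal G$. The grid grows geometrically, so for every $u>0$,

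$$\sum_n\min\{(n/u)^{d_1},(u/n)^{d_2}\}\le C, \tag{10}$$

provided $d_1,d_2$ are bounded below by a positive constant depending only on $(p_0,\eta)$.

An action is pulled at most $n^+-n\le n$ times during stage $n$. It is pulled at most $n^+-1\le(1+\eta)n$ times during all stages up to and including $n$.

Suppose that a suboptimal action $a$, with stage $n$ and rank $k$, is pulled at round $t>K$. At least one of the following holds:

1. $\hat\mu_{a,n}(\ln(et/(kn)))>r_a+\eta\Delta_a$;
2. $U_{t,a^\star}\le r_\star-\eta\Delta_a$;
3. $\beta(t,k,n)>(1-2\eta)\Delta_a$.

Indeed, if the first and third fail, then $U_{t,a^\star}\le U_{t,a}\le r_\star-\eta\Delta_a$. Let $n_a^{(i)}$ count the pulls of $a$ of type $i$ up to round $T$, and put $\mathcal R^{(i)}=\sum_a\Delta_a\mathbb E[n_a^{(i)}]$. Then

$$\mathcal R_T\le\sum_a\Delta_a+\mathcal R^{(1)}+\mathcal R^{(2)}+\mathcal R^{(3)},\qquad \sum_a\Delta_a\le\sigma K\le\sigma W_T. \tag{11}$$

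**Lemma 2.** *For every bonus, $\mathbb E[n_a^{(1)}]\le Cs_a\ln(e+T/s_a)$ and $\mathcal R^{(1)}\le C\sigma W_T$.*

*Proof.* Since $\eta\Delta_a\le\sigma$, Theorem 2(i) shows that a pull of type 1 at stage $n$ and rank $k$ implies

$$\eta\Delta_a\le\varepsilon_nY_{a,n}\Big(\ln\frac{eT}{kn}\Big)^{1/q}. \tag{12}$$

Put $u=s_a\ln(e+T/s_a)$. For $n\ge u$, the logarithm in (12) is at most $2\ln(e+T/s_a)$. So (12) forces $Y_{a,n}^q\ge\eta^qn/(2u)$, which has probability at most $C(u/n)^4$. By (10),

$$\mathbb E[n_a^{(1)}]\le C\sum_nn\min\{1,(u/n)^4\}\le Cu .$$

For the second claim, fix $n$. The ranks at this stage are distinct and at most $\min(K,T/n)$. Comparison with an integral gives

$$
S_n:=\sum_{k\le\min(K,T/n)}\ln\frac{eT}{kn}\le
\begin{cases}K\ln(e^2/\xi_n),&\xi_n\le1,\\ 2K/\xi_n,&\xi_n>1.\end{cases}
$$

Multiply (12) by $n$, sum over the actions that have a pull of type 1 at this stage, and apply Hölder's inequality with exponents $2q$ and $2q/(2q-1)$. The logarithms are at least one and appear with the power $2/(2q-1)\le1$. Hence the regret of type 1 at stage $n$ is at most

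$$\eta^{-1}\sigma n^{1/p}\Big(\sum_{a=1}^KY_{a,n}^{2q}\Big)^{1/(2q)}S_n^{1-1/(2q)} .$$

This holds on every sample path, so the ranks need not be independent of the rewards.

We have $\mathbb EY_{a,n}^{2q}\le C$ and $Kn^{1/p}=W_T\xi_n^{1/p}$. By Jensen's inequality, the expectation is at most $C\sigma W_T\xi_n^{1/p}\ln(e^2/\xi_n)\le C\sigma W_T\xi_n^{1/4}$ when $\xi_n\le1$. It is at most $C\sigma W_T\xi_n^{-1/(2q)}$ when $\xi_n>1$. Sum over $n$ using (10). ∎

**Lemma 3.** *Let $\varphi(t)>0$ with $\varphi(t)/\sqrt t$ nondecreasing. Suppose that, whenever $t>K$, $k\le K$ and $kn<t$,*

$$\beta(t,k,n)\ge\varepsilon_nz_{t,n},\qquad\text{where}\quad z_{t,n}^q=(1+3\eta)\ln_+\frac{t\varepsilon_n}{\varphi(t)} .$$

*Then $\mathcal R^{(2)}\le C\varphi(T)+C\sigma W_T$.*

*Proof.* Put $x_{t,n}=\max\{1,t/(Kn)\}$ and

$$D_{t,n}=\big(r_\star-\hat\mu_{a^\star,n}(\ln(ex_{t,n}))-\varepsilon_nz_{t,n}\big)_+ .$$

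If $a^\star$ has stage $n$ and rank $k$ at round $t$, then $t/(kn)\ge x_{t,n}$. The estimator is monotone in its confidence level, so $r_\star-U_{t,a^\star}\le D_{t,n}$. A pull of type 2 at round $t$ therefore costs at most $\eta^{-1}\sum_nD_{t,n}$.

Integrate Theorem 2(ii), using $(z_{t,n}+z)^q\ge z_{t,n}^q+z^q$ and $(1-\eta)(1+3\eta)\ge1+\eta$. This gives

$$\mathbb ED_{t,n}\le C\varepsilon_n\min\Big\{1,\frac{\varphi(t)}{t\varepsilon_n}\Big\}^{1+\eta}+C\varepsilon_nx_{t,n}^{-2q}.$$

The first term decays geometrically on both sides of the value of $n$ at which $\varepsilon_n=\varphi(t)/t$. The second decays geometrically on both sides of $n=t/K$. By (10),

$$\sum_n\mathbb ED_{t,n}\le C\varphi(t)/t+C\sigma(K/t)^{1/q}.$$

Finally, sum over $K<t\le T$ and use $\varphi(t)\le\varphi(T)\sqrt{t/T}$. ∎

**Lemma 4.** *For the bonus of Theorem 3 and a unique optimal action,*

$$\mathcal R^{(2)}\le\eta\mathcal R_T+CH_g(\sigma)^q\sum_{a\ne a^\star}\Delta_as_a .$$

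*Proof.* Write $H=H_g(\sigma)$. For $x\ge1$, define

$$
D_n(x)=\Big(r_\star-\hat\mu_{a^\star,n}(\ln(ex))-\big((1+3\eta)g(x)/n\big)^{1/q}\Big)_+,\qquad Z_n=\frac1{\varepsilon_n}\int_1^\infty D_n(x)\,dx .
$$

The function $D_n$ is nonincreasing. Let $\rho=3q/2$, so that $3\le\rho<2q$. Theorem 2(ii) gives

$$\mathbb E\big(D_n(x)/\varepsilon_n\big)^\rho\le C\big(e^{-g(x)/\sigma^q}+x^{-2q}\big).$$

By Minkowski's integral inequality,

$$\|Z_n\|_\rho\le C\int_1^\infty\big(e^{-g(x)/(2q\sigma^q)}+x^{-4/3}\big)dx\le CH. \tag{13}$$

Suppose $a^\star$ reaches stage $n$ with rank $k$. The regret of type 2 during that stage is at most

$$\eta^{-1}\sum_{t>kn}D_n\big(t/(kn)\big)\le\eta^{-1}kn\varepsilon_nZ_n .$$

It is zero outside the event $E_n=\{D_n(1)\ge\eta\Delta_{\min}\}$, where $\Delta_{\min}$ is the smallest positive gap. Moreover, $k\le1+\sum_{a\ne a^\star}\mathbb I[n_{T,a}\ge n]$. Hence

$$
\mathcal R^{(2)}\le\frac1\eta\sum_nn\varepsilon_n\mathbb E\big[Z_n\mathbb I[E_n]\big]+\frac1\eta\sum_{a\ne a^\star}\mathbb E\sum_{n\le n_{T,a}}n\varepsilon_nZ_n . \tag{14}
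$$

Let $s=(\sigma/\Delta_{\min})^q$. Theorem 2(i) gives $\mathbb P(E_n)\le C(s/n)^4$. By Cauchy–Schwarz, (13) and (10), the first term of (14) is at most

$$CH\sigma\sum_nn^{1/p}\min\{1,(s/n)^2\}\le CH\sigma s^{1/p}=CH\Delta_{\min}s .$$

For the second term, fix $a$ and split the stages according to whether $\varepsilon_nZ_n\le\eta^3\Delta_a/2$. Since $\sum_{n\le N}n\le2N/\eta$, the stages satisfying this inequality contribute at most $\eta\Delta_a\mathbb E[n_{T,a}]$.

For the other stages, (13) gives $\mathbb E\big[Z_n\mathbb I[Z_n>u]\big]\le C\min\{H,H^\rho u^{1-\rho}\}$. Take $u=\eta^3\Delta_a/(2\varepsilon_n)$. These stages then contribute at most

$$
C\Delta_a\sum_nn\min\Big\{\Big(\frac{H^qs_a}n\Big)^{1/q},\Big(\frac{H^qs_a}n\Big)^{3/2}\Big\}\le C\Delta_aH^qs_a ,
$$

by (10). Summing over $a$ and using $H\ge1$ completes the proof. ∎

**Proof of Theorem 3.** Let $\varphi(t)=\sigma(1+M_g(\sigma))W_t$. Then

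$$\frac{t\varepsilon_n}{\varphi(t)}=\frac{(t/(Kn))^{1/q}}{1+M_g(\sigma)}.$$

This is at most one if $t\le Kn$. Otherwise it is at most $\exp\big(g(t/(Kn))/\sigma^q\big)$. Since $g$ is nondecreasing and $k\le K$, Lemma 3 applies.

A pull of type 3 implies $\Delta_a\le Cc_gn^{-1/q}(T/(kn))^{1/4}$. The ranks at each stage are distinct, so

$$
\mathcal R^{(3)}\le Cc_g\sum_nn^{1/p}\sum_{k\le\min(K,T/n)}\Big(\frac T{kn}\Big)^{1/4}
\le Cc_gW_T\sum_n\min\{\xi_n^{1/p-1/4},\xi_n^{-1/q}\}\le Cc_gW_T .
$$

Together with (11) and Lemmas 2 and 3, this proves (3).

For (4), a pull of type 3 at stage $n$ implies

$$n<(1+3\eta)(1-2\eta)^{-q}g(T/n)\Delta_a^{-q}.$$

Either $n\le s_a$, or $g(T/n)\le g(1+T/s_a)$. Considering the last stage with a pull of type 3, we get

$$n_a^{(3)}\le2s_a+(1+\eta)(1+3\eta)(1-2\eta)^{-q}\,g(1+T/s_a)\,\Delta_a^{-q}.$$

Insert this bound and Lemmas 2 and 4 into (11), and move $\eta\mathcal R_T$ to the left side. The result is (4), because $\Delta_a\le\Delta_as_a=\sigma^q\Delta_a^{1-q}$ and

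$$\frac{(1+\eta)(1+3\eta)}{(1-\eta)(1-2\eta)^q}\le(1-4\eta)^{-q-2}\le\omega .\qquad∎$$

**Proof of Theorem 4.** We first show that, on every sample path,

$$n_a^{(3)}\le\omega N_\Phi(T,\Delta_a). \tag{15}$$

Consider a pull of type 3 at round $t\le T$ and stage $n$. Recall that $t/\Phi(t;p',\sigma')$ is nondecreasing in $t$. By (7), there is a pair $(p',\sigma')$ such that, with $\varepsilon'=\sigma'n^{-1/q'}$,

$$
L:=\ln\frac{T\varepsilon'}{e\,\Phi(T;p',\sigma')}>0\qquad\text{and}\qquad n<\frac{1+3\eta}{(1-2\eta)^{q'}}\Big(\frac{\sigma'}{\Delta_a}\Big)^{q'}L .
$$

If $\varepsilon'\le\Delta_a$, take $y=\Delta_a$ in (5). This gives $n\le(1+3\eta)(1-2\eta)^{-q_0}N_\Phi(T,\Delta_a)$. If $\varepsilon'>\Delta_a$, take $y=\varepsilon'$. This gives $N_\Phi(T,\Delta_a)\ge n(L+1)\ge n$. In both cases $(1+\eta)n\le\omega N_\Phi(T,\Delta_a)$, which proves (15).

*(i)* We may assume that $\Phi(\cdot\,;p,\sigma)$ is finite. By (15) and (6), $\mathcal R^{(3)}\le\omega\Phi(T;p,\sigma)$. Lemma 3 applies with $\varphi=e\Phi(\cdot\,;p,\sigma)$. The claim now follows from (11), Lemma 2 and the first inequality of (6).

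*(ii)* Choose $\sigma$ so that the instance lies in $\mathcal E(p,\sigma)$. Lemma 2 gives $\mathcal R^{(1)}=O(\ln T)$. In view of (15), it suffices to bound the expected number of pulls of type 2 independently of $T$.

Choose $\sigma'$ with $(\sigma'/\sigma)^q(1-\zeta)=2$, and choose $B$ with $\Phi(t;p,\sigma')\le Bt^\zeta$. The bonus (7) does not depend on $k$, so we write it as $\beta_{t,n}$. The pair $(p,\sigma')$ in (7) shows that

$$(1-\eta)\Big(\frac{\beta_{t,n}}{\varepsilon_n}\Big)^q\ge\frac2{1-\zeta}\ln\frac{t^{1-\zeta}\sigma'n^{-1/q}}{eB}.$$

Hence $\exp\big(-(1-\eta)(\beta_{t,n}/\varepsilon_n)^q\big)\le B'n^{B'}t^{-2}$ for some $B'$ independent of $t$ and $n$.

Let $d=\eta\Delta_{\min}$, and take $x_{t,n}$ from Lemma 3. A pull of type 2 at round $t$, with $a^\star$ at stage $n$, requires

$$\hat\mu_{a^\star,n}(\ln(ex_{t,n}))+\beta_{t,n}\le r_\star-d.$$

By Theorem 2(ii), this event has probability at most

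$$CB'n^{B'}t^{-2}e^{-(1-\eta)n(d/\sigma)^q}+C(\sigma/d)^{2q}n^{-2}x_{t,n}^{-2q}.$$

We have $\sum_tx_{t,n}^{-2q}\le2Kn$ and $\sum_{n\in\mathcal G}1/n<\infty$. The sum over all $t$ and $n$ is therefore finite. ∎

### C.2 Regret Lower Bounds

**Proof of Theorem 5.** Fix $T$ and omit it from the arguments of $\Phi$. Let $P^\Delta$ be the deterministic instance in which one action pays $\Delta$ and the others pay $0$. It lies in $\mathcal E(p,\sigma)$ whenever $\sigma\ge\Delta$.

Let $y\ge\Delta$ and $\sigma'\ge8y$. Apply Theorem 1 to $P^\Delta$ and the class $\mathcal E(p',\sigma')$, with $\sigma_0=\Delta$, shift $2y$ and $u=1/2$. Then $\delta\le(4y/\sigma')^{q'}\le1/4$, so every suboptimal action satisfies

$$
\mathbb E_{P^\Delta}[n_{T,a}]\ge\frac14\min\Big\{T,\ \Big(\frac{\sigma'}{4y}\Big)^{q'}\ln_+\frac{Ty}{4\Phi(p',\sigma')}\Big\}. \tag{16}
$$

*(i)* We first recover the minimax lower bound. Take $(p',\sigma')=(p,\sigma)$ and $\Delta=y=\sigma(K/T)^{1/q}/16$. Suppose that $\Phi(p,\sigma)<Ty/(4e)$. Then (16) is at least $\min\{T/4,4T/K\}$. If this minimum is $4T/K$, the $K-1$ suboptimal actions receive more than $T$ pulls in expectation. If it is $T/4$, the regret on $P^\Delta$ is at least $Ty/4>\Phi(p,\sigma)$. Both are impossible, so

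$$64e\,\Phi(p,\sigma)\ge\sigma K^{1/q}T^{1/p}. \tag{17}$$

Thus $A\Phi$ satisfies the first inequality of (6) for every $A\ge64e$.

For such an $A$, consider one term $V$ of the supremum defining $N_{A\Phi}(T,\Delta)$, with parameters $(p',\sigma',y)$. Put $w=\sigma'/y$. By (17),

$$V\le w^{q'}\ln_+\frac{(T/K)^{1/q'}}w\le\frac TK . \tag{18}$$

Let $\Delta\le\sigma$. If $w<8$, then (18) gives $V\le C\ln(eT/K)\le C(T/K)^{1/p}$. By (17), $K\Delta V\le C\Phi(p,\sigma)$.

If $w\ge8$, then (16) and $V\le T$ give $\mathbb E_{P^\Delta}[n_{T,a}]\ge4^{-1-q_0}V$ for each suboptimal action. The regret on $P^\Delta$ is at most $\Phi(p,\sigma)$, so again $K\Delta V\le C\Phi(p,\sigma)$.

The constant $C$ does not depend on $A$. Hence $A\Phi$ is feasible for $A=\max\{64e,C,2/\eta^2\}$.

*(ii)* Choose $\sigma_0$ with $P\in\mathcal E(\bar p,\sigma_0)$. Then $P\in\mathcal E(p,\sigma_0)$ for all $p\le\bar p$. Fix a suboptimal action $a$ and a positive term $V$ of the supremum defining $N_{A\Phi}(T,\Delta_a)$, with parameters $(p,\sigma,y)$. Necessarily $p\le\bar p$.

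If $\eta\sigma<\sigma_0+2y$, then $\sigma/y\le(\sigma_0/\Delta_a+2)/\eta$. By (18), $V=O(\ln T)$, uniformly over such terms.

Otherwise, apply Theorem 1 with shift $(1+\eta)y$ and $u=\eta$. We have $(1+\eta)y-\Delta_a\ge\eta y$ and

$$\delta\le\Big(\frac{(1+\eta)y}{(1-\eta)\sigma}\Big)^q\le\eta .$$

Since $A\ge2/\eta^2$, and since $V\le T/2$ by (18), the theorem gives

$$\mathbb E_P[n_{T,a}]\ge(1-\eta)^2\Big(\frac{1-\eta}{1+\eta}\Big)^qV\ge V/\omega .$$

Take the supremum over all terms, multiply by $\Delta_a$, and sum over $a$. ∎

## Appendix D. Regret Bounds for Specific Guarantees

**Proof of Corollary 1.** For $x>1$, differentiation gives

$$
\sup_{\sigma>0}\sigma^q\Big(\frac{\ln x}q-\kappa\sigma^b\Big)=\Gamma(\ln x)^{1+q/b},\qquad\text{attained at }\ \sigma^b=\frac{\ln x}{(q+b)\kappa}. \tag{19}
$$

Hence $M_g(\sigma)\le e^{\kappa\sigma^b}$, and (i) follows from Theorem 3.

For (ii), let $P\in\mathcal E(p,\sigma_0)$, and fix a suboptimal action $a$ and $u\in(0,1)$. Apply Theorem 1 with $y=(1+u)\Delta_a$ and with $\sigma_T$ the maximizer in (19) for $x=T$. Since $\sigma_T\to\infty$,

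$$\frac{1-\delta}\delta=(1+o(1))\Big(\frac{\sigma_T}y\Big)^q,\qquad \ln\frac{uT(y-\Delta_a)}{2\varphi}=(1+o(1))\Big(\frac{\ln T}q-\kappa\sigma_T^b\Big),$$

where $\varphi=e^{(\kappa+o(1))\sigma_T^b}T^{1/p}$. The product of these two expressions is $o(T)$. By (19),

$$\liminf_{T\to\infty}\frac{\mathbb E_P[n_{T,a}]}{(\ln T)^{1+q/b}}\ge\frac{(1-u)\,\Gamma}{(1+u)^q\Delta_a^q}.$$

Let $u\to0$, multiply by $\Delta_a$, and sum over $a$. ∎

*Remark.* The same constant is optimal in the exact model of [15], with $\nu_p^{1/p}$ in place of $\sigma$, on instances with a unique optimal action and $r_\star<1$. The upper bound transfers because that model is contained in $\mathcal E(p,1+\nu_p^{1/p})$. For small $u$, the alternative instance in the lower bound has means in $[0,1]$ and raw $p$-th moments at most $(1+\sigma_T)^p$. In both directions the additive one is absorbed by the $o(1)$ in the exponent.

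**Proof of Corollary 2.** All powers of $\tau$ in the profiles of Table 1 lie in $[1/2,1]$, so the regularity conditions hold. We use the identity

$$\sup_{w>0}w^{q}\ln_+\frac B{w^{d}}=\frac d{eq}B^{q/d}\qquad(B,d>0). \tag{20}$$

In rows 1 and 3, keep only the summand of $\Phi$ that contains $\sigma^p$. Apply (20) with $w=\sigma$ and $d=p$, taking $B=y\tau^{1/q}$ and $B=y\tau^{(p-1)/2}$ respectively. After division by $y^q$, the terms of (5) are at most $(p-1)\tau^{1/p}/(ey)$ and $\tau^{1/2}/(ey)$. In rows 2 and 4, apply (20) with $w=\sigma/y$ and $d=1$. This gives the last column of the table.

The second inequality of (6) follows directly in rows 1 and 3. In rows 2 and 4, it follows from $\Delta\le\sigma$ together with $q(1-\zeta)\le\zeta$ and $2/3\le1-2/(3q)$.

The first inequality of (6) holds in row 1 because $\sigma\le1+\sigma^p$. It holds in rows 2 and 4 because the exponent of $\tau$ is at least $1/p$. In row 3, it follows from Young's inequality and

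$$\sigma\tau^{1/p}=\big(\tau^{1/2}\big)^{1/q}\big(\sigma^p\tau^{(3-p)/2}\big)^{1/p}.$$

Finally, suppose that $\Phi=M(\sigma)K\tau^{1/p}$ is attainable. By Theorem 5, $A\Phi$ is feasible. Fix $\sigma$, and take $T$ so large that $\Delta=eAM(\sigma)\tau^{-1/q}\le1$. Then $N_{A\Phi}(T,\Delta)\ge(\sigma/\Delta)^q$. The second inequality of (6), applied at scale one, gives

$$\sigma^q\big(eAM(\sigma)\big)^{1-q}\le AM(1).$$

Since $q/(q-1)=p$, the ratio $M(\sigma)/\sigma^p$ is bounded away from zero. ∎
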